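# The best possible constant in bin width selection for histograms

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The combinatorial method of Devroye and Lugosi picks the bin widths of a regular histogram so that the expected $L_1$ error is at most $3+\epsilon$ times the best possible, plus $O(\sqrt{\log n/n})$. We prove that no data-based rule has a constant below 3, in any dimension, even for densities on the unit cube that are Hölder of every order less than one. For Lipschitz densities the best constant is 1. Uniformly over a Hölder ball of order $s$, the smallest additive term is $n^{-1/2+o(1)}$ for constants above 3, and $n^{-s/(2s+d)+o(1)}$ for constants in $[1,3)$. When the range of the data may be very large, achieving any constant is NP-hard, already on the real line.

KEYWORDS AND PHRASES. Density estimation, histogram, bin width selection, oracle inequality, lower bounds, combinatorial method.

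2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07; secondary 62C20, 68Q17.

## §1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with density $f$ on $\mathbf R^d$. A *grid* $\theta=(h,t)$ consists of bin widths $h_1,\ldots,h_d>0$ and an anchor $t\in\mathbf R^d$. Its cells are the rectangles
$$\prod_{j=1}^d\big(t_j+i_jh_j,\ t_j+(i_j+1)h_j\big],\qquad i_1,\ldots,i_d\in\mathbf Z .$$
If $A(x)$ is the cell containing $x$, the regular histogram of the first $k$ observations is
$$f_{k,\theta}(x)=\frac{\#\{i\le k: X_i\in A(x)\}}{k\,h_1\cdots h_d}.$$
Write $\|u\|=\int|u|$, and put
$$\rho_k(\theta,f)=\mathbf E\|f_{k,\theta}-f\|,\qquad R_n(f)=\inf_h\rho_n((h,0),f).$$
A *selector* is an estimate $g_n=f_{k,\theta}$ in which $\theta$ and $k\in[n/2,n]$ are chosen from the data, possibly with independent randomization. The freedom in $k$ admits rules that hold out part of the sample. The goal of bin width selection is an inequality
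$$\mathbf E\|g_n-f\|\le C_nR_n(f)+D_n. \tag{1}$$
We call a constant $C$ *attainable* on a class $\mathcal F$ if one sequence of selectors satisfies (1) for every $f\in\mathcal F$, with $\limsup C_n\le C$ and $\limsup D_n/\sqrt{\log n/n}\le C'$, where $C'$ does not depend on $f$. This is the $L_1$-optimality of Devroye and Lugosi (2004). They proved that every $C>3$ is attainable on the densities with a finite $p$-th moment, and they noted the particular value of constants near one. For the $L_2$ error, cross-validation does achieve the constant one (Stone, 1985). The question is whether the 3 is a feature of their method or of the problem.

We show that it is a feature of the problem. No constant below 3 is attainable on the densities on $[0,1]^d$ that are Hölder of every order less than one. In fact, any given sequence of selectors loses the full factor 3 on a Baire-typical density of this class (Theorem 3). The smoothness order is sharp, since the constant 1 is attainable on the Lipschitz densities (Theorem 4).

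If (1) is to hold uniformly over a Hölder ball, no amount of smoothness helps. A constant below 3 then forces $D_n$ to be as large, up to a factor $n^{o(1)}$, as the minimax risk of estimating $f$ itself. For estimates that need not be histograms, the same transition occurs at 2 (Theorem 2). Finally, for densities with a very large range, no constant at all is achievable in polynomial time unless NP = RP (Theorem 5).

The reason is arithmetic. One might expect a one-parameter family, running from rough to smooth, to be easier to select from than an arbitrary list of densities. However, there are step functions that each of many coprime bin widths fits in all places but one, and that no other width of comparable variance fits substantially better. These functions embed the hardest finite selection problems in the family of regular histograms.

Let us place this among earlier results. The $L_1$ asymptotics of the histogram are in Devroye and Györfi (1985), and Hall and Wand (1988) studied the minimization of the asymptotic $L_1$ error for smooth densities. Birgé and Rozenholc (2006) survey rules for the number of bins. The factor 3 comes from the minimum distance method of Yatracos (1985), developed for smoothing parameters by Devroye and Lugosi (1996, 2001, 2004). For specially built finite lists of densities, Mahalanabis and Štefankovič (2008) showed that 3 is optimal within a family of rules, and Bousquet, Kane and Moran (2019) removed that restriction. Aamand, Aliakbarpour, Chen and Silwal (2025) corrected the latter proof and extended it to expected errors. For unrestricted estimates, the lower bound 2 goes back to Chan, Diakonikolas, Servedio and Sun (2014). From these papers we borrow the use of randomly placed spikes, and from Aamand et al. (2025) the configuration of many candidates that err on disjoint sets. In those lower bounds of 3, the candidates are designed for the purpose. Here they are prescribed, depend on the data, and form a continuum that contains arbitrarily fine refinements of each member. To reach the exact exponents we also use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

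## §2. The error of a histogram

Let $I=[0,1]^d$. Let $\Pi_\theta$ be the operator that replaces a function by its averages over the cells of $\theta$. It is a contraction in $L_1$, and $\mathbf Ef_{k,\theta}=\Pi_\theta f$.

LEMMA 1. *If $N$ cells of $\theta$ have positive probability, then*
$$\|f-\Pi_\theta f\|\le\rho_k(\theta,f)\le\|f-\Pi_\theta f\|+\sqrt{N/k}.$$
*If $f\le F$, $v=h_1\cdots h_d$ and $Fv\le1/2$, then*
$$\rho_k(\theta,f)\ge\frac1{2\sqrt{1+3kFv}}.$$

PROOF. The first line follows from the inequalities of Jensen and Cauchy–Schwarz. For the second, let $Y$ be the centered count of a cell of probability $p$, and let $V=kp(1-p)$. The error on that cell is at least $|Y|/k$. Since $\mathbf EY^4\le V+3V^2$, Hölder's inequality gives
$$\mathbf E|Y|\ge\frac{V^{3/2}}{(\mathbf EY^4)^{1/2}}\ge\frac{kp}{2\sqrt{1+3kFv}}.$$
Sum over the cells. □

The next lemma lets us pass from fixed grids to data-based ones.

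LEMMA 2. *Let $n\ge2$, $\Lambda\ge1$, and let $f\le n$ be a density on $[0,\Lambda]^d$. With probability at least $1-1/n$, simultaneously for all $k\in[n/2,n]$ and all grids with $n^{-2}\le h_j\le\Lambda$,*
$$\Big|\,\|f_{k,\theta}-f\|-\rho_k(\theta,f)\Big|\le c_d\sqrt{\frac{\log(n\Lambda)}n}.$$

PROOF. We may assume that $t\in[0,\Lambda]^d$. Suppose that the parameters of two such grids $\theta,\theta'$ differ by at most $\zeta=n^{-6}\Lambda^{-d-1}$. Cells meeting $[0,\Lambda]^d$ have indices $|i_j|\le n^2\Lambda+1$. So the faces of corresponding cells are within $4n^2\Lambda\zeta$ of each other, and the uniform densities on these cells are at distance $O(1/n)$.

A point of $[0,\Lambda]^d$ has the same indices in both grids unless it lies in the set $S$ of points within $4n^2\Lambda\zeta$ of a cell boundary of $\theta'$. This set has probability $O(n^5\Lambda^{d+1}\zeta)=O(1/n)$. With $\mu_k$ the empirical measure, we get
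$$\|f_{k,\theta}-f_{k,\theta'}\|\le2\mu_k(S)+O(1/n),\qquad|\rho_k(\theta,f)-\rho_k(\theta',f)|=O(1/n). \tag{2}$$
One observation changes $\|f_{k,\theta'}-f\|$ and $2\mu_k(S)$ by at most $2/k$. By the bounded difference inequality (McDiarmid, 1989), each deviates from its mean by more than $x$ with probability at most $2e^{-kx^2/2}$. Take a union bound over $k$ and over a $\zeta$-net of grids $\theta'$, whose size is polynomial in $n\Lambda$. □

Extreme widths are easily dismissed. If $f\le F$ is a density on $I$, then
$$\min_jh_j<n^{-2}\quad\text{implies}\quad\|f_{k,\theta}-f\|\ge1-F/n, \tag{3}$$
because the occupied cells cover a part of $I$ of volume at most $1/n$. For $d=1$, this needs no condition on the support. Also, for densities on $I$ and anchor 0, replacing a width $h_j>1$ by 1 increases the histogram on $I$. It therefore does not increase the error $2\int(f-f_{k,\theta})_+$.

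We will use two known upper bounds. Let $0<\epsilon\le1/2$ and $k=n-\lfloor\epsilon n\rfloor$. By Theorem 10.2 of Devroye and Lugosi (2001),
$$R_k(f)\le\Big(1+\frac{2\epsilon}{1-\epsilon}+8\sqrt\epsilon\Big)R_n(f). \tag{4}$$
By Theorem 4 of Devroye and Lugosi (2004), their minimum distance selector satisfies
$$\mathbf E\|g_n-f\|\le\big(3+O(\sqrt\epsilon)\big)R_n(f)+O\Big(\sqrt{\frac{\log n}{\epsilon n}}\Big) \tag{5}$$
for $n\ge n_0(f,\epsilon)$, whenever $f$ has a finite $p$-th moment. The implied constants depend only on $d$ and $p$. By their Theorem 2 and (3), $n_0$ may be taken to be the same for all densities $f\le F$ on $I$.

## §3. Coprime bin widths

In this section $d=1$. The endpoints of the cells of a grid are called its *cuts*. The following lemma is the basis of the lower bound.

LEMMA 3. *Let $K,q\ge3$ be integers. There are integers $q_1,\ldots,q_K\ge q$, a common multiple $T\ge48$ of them, and a function $\sigma:\mathbf R\to\{-1,1\}$, constant between consecutive integers and satisfying $\sigma(x+T)=-\sigma(x)$, such that the following hold.*

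*(i) The functions $r_i=\sigma-\Pi_{(q_i,0)}\sigma$ have disjoint supports, and $\int_0^T|r_i|=4(1-1/q_i)$.*

*(ii) For every grid $\theta=(h,t)$ with $5\le h\le4T$, and every bounded interval $J$ that is a union of its cells,*
$$\int_J|\sigma-\Pi_\theta\sigma|\ge4\Big(1-\frac5h\Big)\Big(\frac{|J|}T-2\Big).$$

PROOF. Take distinct primes $q_i\ge q$, with product $Q$. The numbers $Q/q_i$ have no common factor. Hence there are integer multiples $u_i$ of $Q/q_i$ with
$$u_1+\cdots+u_K=1. \tag{6}$$
Then $u_i\equiv1\pmod{q_i}$, and $u_i\equiv0\pmod{q_j}$ for $j\ne i$. In particular $|u_i|\ge3$.

Let $U$ be a multiple of $Q$ larger than every $|u_i|$. Put $c_i=4iU$ and $T=4(K+1)U$. On $(0,T]$, let $\sigma=-1$ on the $K$ intervals with endpoints $c_i$ and $c_i+u_i$, and let $\sigma=1$ elsewhere. Extend by $\sigma(x+T)=-\sigma(x)$. We call the intervals $(mT,(m+1)T]$, $m\in\mathbf Z$, *windows*.

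All jumps of $\sigma$ are at multiples of $q_i$, except those in $c_i+u_i+T\mathbf Z$, which miss by exactly 1. So $r_i$ lives on one cell per window, within distance $U$ of $c_i+T\mathbf Z$. If the less frequent sign of $\sigma$ occupies length $y$ in a cell of width $h$, then the integral of $|\sigma-\Pi_\theta\sigma|$ over that cell is
$$4y(1-y/h). \tag{7}$$
This proves (i).

For (ii), let $\sigma^\circ$ be the more frequent sign of $\sigma$ on each cell. We claim that $\sigma\ne\sigma^\circ$ on a subset of each window of length at least 1. Consider the $2K$ jumps $z$ inside the window, and let $d_z$ be the distance from $z$ to the nearest cut. By (6), a signed sum of these jumps, with $K$ signs of each kind, equals 1. Moving each jump to its nearest cut turns this sum into a multiple of $h$. Therefore $\sum_zd_z\ge1$. Now $\sigma^\circ$ is constant on $(z-d_z,z+d_z)$, while $\sigma$ changes sign at $z$. They thus disagree on a subset of $(z-1,z+1)$ of length at least $\min(d_z,1)$. These intervals are disjoint, and the claim follows.

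In each window contained in $J$, mark a subset of length exactly 1 on which $\sigma\neq\sigma^\circ$. There are at least $|J|/T-2$ such windows. A cell meets at most five windows, so its marked length $y'$ is at most $\min(y,5)$. Since (7) increases on $[0,h/2]$, the cell contributes at least $4y'(1-5/h)$. Sum over the cells. □

## §4. The lower bound

We first record the moment matching step.

LEMMA 4. *For every $\tau>0$ and integer $m\ge2$, there are bounded random variables $\xi^0,\xi^1$ with equal moments of orders $2,\ldots,m$, such that $\mathbf E|\xi^0|\le\tau$ and $\mathbf E|\xi^1-1|\le\tau$.*

PROOF. For large $Y$, the Vandermonde system $\sum_{l=1}^{m-1}c_l(lY)^j=1$, $2\le j\le m$, has a solution with $c_l=O(Y^{-2})$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of the measure with mass $c_l$ at $lY$, and let $\pi=1/(1+\nu^-(\mathbf R))$. Give $\xi^1$ the law $\pi\nu^-$ plus an atom of mass $\pi$ at 1. Give $\xi^0$ the law $\pi\nu^+$, with the remaining mass at 0. The moments agree, and both expectations in the statement are $O(1/Y)$. □

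For $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, let $|u|_s$ be the Hölder norm on $I$. This is the largest of the sup norms of the derivatives of order at most $r$ and the $\alpha$-Hölder constants of those of order $r$. Let $|u|_0$ be the sup norm. All smoothness conditions refer to the restriction to $I$.

THEOREM 1. *Let $f_0$ be a Lipschitz density on $I$, bounded away from zero. Let $a_n>0$ satisfy $a_n\to0$ and $na_n^2/\log n\to\infty$. Unless $f_0$ is uniform, assume also that $na_n^{d+2}\to\infty$. Fix $\epsilon,\gamma\in(0,1)$. Then for all large $n$ and every selector $g_n$, there is a density $f$ on $I$ such that*
$$R_n(f)\le(1+\epsilon)a_n,\qquad\mathbf P\{\|g_n-f\|\ge(3-\epsilon)a_n\}\ge1-\epsilon,$$
*and, for every $s\ge0$,*
$$|f-f_0|_s\le c_s\,a_n\big(n^\gamma(na_n^2)^{1/d}\big)^s, \tag{8}$$
*where $c_s$ does not depend on $n$ or $g_n$. The same holds for arbitrary density estimates $g_n$, with $2-\epsilon$ in place of $3-\epsilon$.*

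The plan is to add a small copy of $\sigma$ to $f_0$. Where the $i$-th grid misfits $\sigma$, we gather the misfit into thin spikes, which leaves the error of that grid at about $a_n$. A grid chosen without knowledge of $i$ pays $a_n$ by Lemma 3, and $2a_n$ more for the spikes. The data do not reveal $i$.

PROOF. *Step 1: constants and scales.* Let $M\ge13/\epsilon$ be an integer, and put
$$\eta=1/M,\qquad K=M^2,\qquad F=1+\sup f_0,\qquad q=\lceil5\cdot4^{d+3}F\eta^{-3}\rceil .$$
Take $q_i,T,\sigma,r_i$ from Lemma 3. Take $\xi^0,\xi^1$ from Lemma 4, with $\tau=\eta^2/T$ and an integer $m>1+2/\gamma$. None of these depends on $n$. All $O$ and $o$ terms below are uniform in the grids and in the random choices.

Write $a=a_n$ and $\kappa=aT/4$. Choose $\delta\to0$ so that $1/\delta$ is a multiple of $2T$ and
$$nqT^{d-1}\delta^d\,\eta^2a^2\to1. \tag{9}$$
If $f_0$ is not uniform, then $\delta=o(a)$. So in all cases $f_0$ varies by $o(a)$ over distances $O(\delta)$ within $I$.

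Let $\chi=1$ on $(0,T]$, with $\chi(x+T)=-\chi(x)$. On $I$, define
$$G(x)=\sigma(x_1/\delta)\prod_{j\ge2}\chi(x_j/\delta),\qquad G_i(x)=r_i(x_1/\delta)\prod_{j\ge2}\chi(x_j/\delta),\qquad\Gamma=\sum_{i=1}^KG_i .$$
These functions are zero off $I$. The sets $S_i=\{G_i\ne0\}$ are disjoint, $|\Gamma|\le2$, and $\int G=0$. Let $\theta_i$ be the grid with anchor 0 and widths $(q_i\delta,T\delta,\ldots,T\delta)$. Its cells tile $I$, and
$$G-\Pi_{\theta_i}G=G_i,\qquad\kappa\|G_i\|=(1-1/q_i)a. \tag{10}$$

*Step 2: the densities.* Let $L=\lceil n^\gamma\rceil$. Divide $I$ into *small cubes* of side $\ell=\delta/L$, and slice each into $M$ congruent slabs. In each small cube, independently, pick one slab uniformly at random. Let $Z=M-1$ on the chosen slabs and $Z=-1$ on the others. Then $\mathbf EZ(x)=0$. On each small cube, $Z$ has average 0 and $|Z|$ has average $2(1-\eta)$.

Fix a $C^\infty$ function with values in $[0,1]$, compact support in $(0,1)^d$, and integral at least $1-\eta/(2T)$. Let $\varphi$ equal a rescaled copy of it on every slab.

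Finally, let $\xi$ be a random function, constant on small cubes, whose values are independent of each other and of $Z$. Under *hypothesis* $i\in\{1,\ldots,K\}$, these values are distributed as $\xi^1$ in $S_i$ and as $\xi^0$ elsewhere. Under hypothesis 0, all are distributed as $\xi^0$. Put
$$f=f_0+\kappa\varphi\,(G+\xi Z\Gamma).$$
Since $G$ and $\Gamma$ are constant on small cubes, $\int f=1$. The difference $f-f_0$ is a sum of disjoint smooth bumps of height $O(a)$ and sides of order $\ell$. Hence $0<f\le F$ on $I$ for large $n$, and $|f-f_0|_s=O(a\ell^{-s})$, which is (8).

Under hypothesis $i\ge1$, compare $f$ with
$$f^*=f_0+\kappa(G+ZG_i).$$
We have
$$\|f-f^*\|\le\kappa\|(1-\varphi)(G+ZG_i)\|+\kappa\|Z(\xi\Gamma-G_i)\|.$$
The function $G+ZG_i$ is constant on slabs and has norm at most 5, so the first term is at most $\eta a$. The second has mean at most $4\kappa\tau=\eta^2a$. Thus, with probability at least $1-\eta$,
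$$\|f-f^*\|\le2\eta a. \tag{11}$$
We then call $f$ *good*. In Steps 3 and 4, we fix $i\ge1$ and a good $f$.

*Step 3: the best histogram.* We have $\Pi_{\theta_i}(ZG_i)=0$, so (10) gives
$$f^*-\Pi_{\theta_i}f^*=f_0-\Pi_{\theta_i}f_0+\kappa(1+Z)G_i .$$
The function $1+Z$ is nonnegative and has average 1 on each small cube. So this difference has norm at most $a+o(a)$. By Lemma 1, (9) and (11),
$$R_n(f)\le a+4\eta a+\eta a+o(a)\le(1+\epsilon)a.$$

*Step 4: all histograms.* Say that an integrable function $e$ *favors* $i$ if $\int_{S_i}|e|>\eta\|e\|$. It favors at most $1/\eta$ indices. If it does not favor $i$, then splitting the integral over $S_i$ and its complement gives
$$\|e\pm\kappa ZG_i\|\ge(1-2\eta)\|e\|+\kappa\|ZG_i\|\ge(1-2\eta)\|e\|+2(1-\eta)^2a. \tag{12}$$
We now bound $\|f_{k,\theta}-f\|$ from below on the event of Lemma 2, with $\Lambda=1$. The deviation in that lemma is $o(a)$. There are three cases.

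(a) *Some $h_j>4T\delta$.* Let $x'$ be $x$ shifted by $T\delta$ in coordinate $j$. The points $x$ and $x'$ lie in $I$ and in the same cell for a set of $x$ of volume at least $3/4-2T\delta$. For these $x$, the histogram agrees at $x$ and $x'$, while $G(x')=-G(x)$. So the two values of $|f_{k,\theta}-f_0-\kappa G|$ add up to at least $2\kappa-o(a)$. Integrating, we get $\|f_{k,\theta}-f_0-\kappa G\|\ge\kappa/2$ for large $n$. Since $\|f-f_0-\kappa G\|\le3a$, the error is at least $(T/8-3)a\ge3a$.

(b) *All $h_j\le4T\delta$, and some $h_j<5\delta/\eta$.* The cell volume $v$ is at most $(5/\eta)(4T)^{d-1}\delta^d$. By (9) and the choice of $q$,
$$3kFv\le\frac{3+o(1)}{256\,a^2}.$$
Lemma 1 gives $\rho_k(\theta,f)\ge4a$. The error is thus at least $3a$, by Lemma 2 if all $h_j\ge n^{-2}$, and by (3) otherwise.

(c) *All $h_j\in[5\delta/\eta,4T\delta]$.* Let $J=J_1\times\cdots\times J_d$ be the union of the cells contained in $I$, so that $|I\setminus J|=O(\delta)$. Put
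$$e_\theta=\kappa(G-\Pi_\theta G)1_J .$$
This function does not depend on $i$ or $f$.

If $u$ takes the values $\pm1$, then $|u-\Pi_\theta u|=1-u\,\Pi_\theta u$. The average of $|u-\Pi_\theta u|$ over a union of cells is therefore one minus the average of $(\Pi_\theta u)^2$. For $u=G$ on $J$, the latter average is a product of $d$ one-dimensional averages, each at most 1. We keep only the first factor and apply Lemma 3(ii) to $J_1/\delta$. This yields
$$\|e_\theta\|\ge\kappa|J|\cdot4(1-\eta)\Big(\frac1T-\frac{2\delta}{|J_1|}\Big)=(1-\eta-o(1))a .$$
On $J$,
$$f^*-\Pi_\theta f^*=e_\theta+\kappa ZG_i+(f_0-\Pi_\theta f_0)-\kappa\Pi_\theta(ZG_i).$$
The third term is $o(a)$. The fourth is $O(a/L)$, because only the small cubes that cross the boundary of a cell contribute to the average of $ZG_i$ over it. Also, $\kappa\int_{I\setminus J}|ZG_i|=o(a)$. So if $e_\theta$ does not favor $i$, then (11) and (12) give
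$$\|f-\Pi_\theta f\|\ge\big((1-2\eta)(1-\eta)+2(1-\eta)^2-4\eta-o(1)\big)a\ge(3-12\eta)a .$$
By Lemmas 1 and 2, the error is at least $(3-13\eta)a$.

Let $E_i$ be the event that the selected grid $\theta$ falls in case (c) and $e_\theta$ favors $i$. We have shown that, for a sample from $f$,
$$\mathbf P\{\|g_n-f\|<(3-\epsilon)a\}\le\mathbf P\{E_i\}+1/n. \tag{13}$$

*Step 5: the hypotheses are indistinguishable.* Let $P_i$ be the law of the sample when $f$ is first drawn under hypothesis $i$. We show that the total variation distance between $P_i$ and $P_0$ tends to zero.

Write $f=b(1+w)$, where $b=f_0+\kappa\varphi G$ is deterministic and $w=\kappa\varphi\xi Z\Gamma/b$. Then $|w|\le\omega$ for some $\omega=O(a)$. Also $\int_Abw=0$ for every small cube $A$. Thus $A$ always has the same probability $p_A=\int_Ab\le F\ell^d$. The allocation of the observations to small cubes is therefore independent of $(\xi,Z)$, and has the same law under all hypotheses.

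Condition on this allocation. The groups of points in different small cubes are independent. If $A$ holds $N$ points, their joint density with respect to the product measure $(b1_A/p_A)^{\otimes N}$ is
$$\mathbf E\prod_{l=1}^N(1+w(x_l))=\sum_{V\subset\{1,\ldots,N\}}\mathbf E\prod_{l\in V}w(x_l).$$
The terms with $|V|=1$ vanish, because $\mathbf EZ(x)=0$. The terms with $2\le|V|\le m$ do not depend on the hypothesis, by Lemma 4. Each term integrates to zero in each of its own variables, so terms with different $V$ are orthogonal. The squared $L_2$ distance between the densities under two hypotheses is hence at most $4\sum_{j>m}\binom Nj\omega^{2j}$.

We bound total variation by half the $L_2$ distance, add over the small cubes, and average over the allocation. We have $\mathbf E\binom Nj\le(np_A)^j$, and $np_A\omega^2=O(L^{-d})$ by (9). By Jensen's inequality, the distance between $P_i$ and $P_0$ is at most
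$$\sum_A\Big(\sum_{j>m}(np_A\omega^2)^j\Big)^{1/2}=O\big(\ell^{-d}L^{-d(m+1)/2}\big)=O\big(n^{1-\gamma d(m-1)/2}\big)=o(1).$$

*Step 6: conclusion.* At most $1/\eta$ of the events $E_1,\ldots,E_K$ occur together. So $P_0(E_i)\le\eta$ for some $i$, and then $P_i(E_i)\le\eta+o(1)$. Under hypothesis $i$, $f$ is good with probability at least $1-\eta$. Hence some good $f$ gives $E_i$ probability at most $2\eta$. By Step 3 and (13), this $f$ has the required properties.

For an arbitrary estimate, let $e=g_n-f_0-\kappa G$, and let $E_i$ be the event that $e$ favors $i$. Off $E_i$, (11) and (12) give
$$\|g_n-f\|\ge\|e-\kappa ZG_i\|-2\eta a\ge(2-6\eta)a$$
for every good $f$. Now choose $i$ and $f$ as before. □

The widths of the grids $\theta_i$ are reciprocals of integers. The theorem thus remains true if the best histogram may only choose a number of bins in each coordinate, while the selector keeps all widths and anchors.

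## §5. Smooth densities

Fix $s>0$ and $B>1$, and let $\mathcal F(s,B)$ be the class of densities on $I$ with $|f|_s\le B$. The smallest additive term that can accompany the constant $C$ on this class is
$$\Delta_n(C)=\inf_{g_n}\ \sup_{f\in\mathcal F(s,B)}\big\{\mathbf E\|g_n-f\|-C\,R_n(f)\big\},$$
where the infimum is over selectors. Let $\Delta_n^*(C)$ be the same infimum over all density estimates.

THEOREM 2. *For all $d\ge1$, $s>0$ and $B>1$,*
$$\Delta_n(C)=\begin{cases}n^{-s/(2s+d)+o(1)},&1\le C<3,\\ n^{-1/2+o(1)},&C>3,\end{cases}\qquad\quad\Delta_n^*(C)=\begin{cases}n^{-s/(2s+d)+o(1)},&1\le C<2,\\ n^{-1/2+o(1)},&C>2.\end{cases}$$

PROOF. *Lower bounds below the thresholds.* Apply Theorem 1 with $f_0$ uniform and $a_n=n^{-\beta}$, where $s/(2s+d)<\beta<1/2$. For small $\gamma$, the right side of (8) tends to zero, so $f\in\mathcal F(s,B)$ for large $n$. Therefore
$$\Delta_n(C)\ge\big((1-\epsilon)(3-\epsilon)-C(1+\epsilon)\big)n^{-\beta}.$$
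The coefficient is positive if $C<3$ and $\epsilon$ is small. The argument for $\Delta_n^*$ is the same.

*Upper bounds below the thresholds.* Let $\tilde f$ be the projection estimate onto piecewise polynomials of degree at most $s$, on a partition of $I$ into $N^d$ equal cubes. Its expected error on $\mathcal F(s,B)$ is $O(N^{-s}+\sqrt{N^d/n})$, which is $O(n^{-s/(2s+d)})$ for the best $N$. Select a rational $h$ that minimizes $\|f_{n,(h,0)}-\tilde f\|$ among rational widths to within $1/n$. As $\rho_n$ is continuous in $h$, the triangle inequality gives
$$\mathbf E\|g_n-f\|\le R_n(f)+2\,\mathbf E\|\tilde f-f\|+1/n .$$

*Upper bounds above the thresholds.* For $\Delta_n$, use (5). For $\Delta_n^*$, we use a theorem of Kale, Shaeiri and Talwar (2026), obtained independently by Aamand et al. (2026). Suppose that we have $N$ distributions on a finite set, and $m$ observations from an unknown distribution on that set. Then one can construct an estimate whose $L_1$ error is, with probability at least $1-1/n$, at most twice that of the best of the $N$, plus $O(\sqrt{\log(Nn)/m})$. The implied constant is universal.

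Hold out $m=\lfloor\epsilon n\rfloor$ points. As candidates, take the histograms of the other points, with anchor 0 and widths in $[n^{-2},1]$ that are multiples of $n^{-6}$. Since $R_n\to0$ uniformly on $\mathcal F(s,B)$, (2) and the remarks on extreme widths show that one of them has expected error at most $R_{n-m}(f)+O(1/n)$. For a large fixed integer $r$, all candidates are constant on the cubes of side $n^{-r}$, and $f$ is within $O(1/n)$ of its averages over these cubes. Apply the theorem to this finite set of cubes, and then use (4).

*Lower bounds above the thresholds.* The uniform density $f_0$ has $R_n(f_0)=0$. Fix an integer $m>16C^2$, and let $f_1(x)=1+mn^{-1/2}(2x_1-1)$ on $I$. Then $f_1\in\mathcal F(s,B)$ for large $n$, and $\|f_1-f_0\|=m/(2\sqrt n)$. Lemma 1, with $m$ bins in the first coordinate, gives $R_n(f_1)\le2\sqrt{m/n}$.

Suppose that $\Delta_n^*(C)=o(n^{-1/2})$ along a subsequence. The corresponding estimates satisfy $\sqrt n\|g_n-f_0\|\to0$ in probability under $f_0$. The same is true under $f_1$, because the likelihood ratio has second moment at most $e^{m^2/3}$. Their expected error under $f_1$ is then at least $(m/2-o(1))/\sqrt n$. This forces $m/2\le2C\sqrt m$, a contradiction. Hence $\liminf\sqrt n\,\Delta_n^*(C)>0$, and $\Delta_n\ge\Delta_n^*$. □

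We do not determine the exponents at the two critical values, $C=3$ for $\Delta_n$ and $C=2$ for $\Delta_n^*$.

## §6. Individual densities

The hard density in Theorem 2 changes with $n$, whereas attainability concerns each fixed density. For $0<s\le1$, let $\mathcal H_s$ be the set of densities on $I$ with $|f|_{s'}<\infty$ for all $s'<s$. These norms make $\mathcal H_s$ a completely metrizable space.

THEOREM 3. *For every sequence of selectors, the densities $f\in\mathcal H_s$ with*
$$\limsup_{n\to\infty}\frac{\mathbf E\|g_n-f\|}{R_n(f)+D_n}\ge3,\qquad D_n=n^{-s/(2s+d)},$$
*contain a dense $G_\delta$ subset of $\mathcal H_s$. In the space of continuous densities on $I$, with the sup norm, the same holds for any positive sequence $D_n\to0$.*

*In particular, let $p>0$. On any class that contains $\mathcal H_1$ and consists of densities with a finite $p$-th moment, the infimum of the attainable constants is exactly 3.*

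PROOF. Let $U_m$ be the set of $f$ such that, for some $n\ge m$,
$$\mathbf E\|g_n-f\|>(3-1/m)(R_n(f)+D_n).$$
For fixed $n$, both sides are Lipschitz functions of $f\in L_1$, as one sees by coupling the samples. So $U_m$ is open.

Lipschitz densities bounded away from zero are dense in each of our spaces. To see this, extend $f$ by reflection in the faces of $I$, convolve with a narrow smooth product kernel with even factors, and mix with a little of the uniform density.

Given such an $f_0$ and $s'<s$, apply Theorem 1 with $a_n=D_n\log n$. For small $\gamma$, (8) gives $|f-f_0|_{s'}\to0$. For small $\epsilon$ and large $n$, we have $f\in U_m$. So $U_m$ is dense. For continuous densities, take $a_n=\sqrt{D_n}+1/\log n$ and $s'=0$ instead. Baire's theorem applies to $\bigcap_mU_m$.

The last statement follows from (5) and from $\sqrt{\log n/n}=o(n^{-1/(d+2)})$. □

The $L_1$ distance is invariant under monotone changes of the coordinates. Hence 3 is also the best constant for the transformed histograms in §5 of Devroye and Lugosi (2004).

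The class $\mathcal H_1$ contains the Lipschitz densities, and on these the answer changes. The selector below is a smoothed bootstrap, in the spirit of Faraway and Jhun (1990).

THEOREM 4. *The constant 1 is attainable on the class of all Lipschitz densities on $I$.*

PROOF. Assume first that $f$ depends on every coordinate. For $h\in(0,1]^d$, write $\rho(h,f)=\rho_n((h,0),f)$, $v=h_1\cdots h_d$, and
$$w(h)=\max_jh_j+\min\big(1,(nv)^{-1/2}\big).$$
We claim that, for some $c(f)>0$,
$$\rho(h,f)\ge c(f)\,w(h). \tag{14}$$
Let $m_j(y)$ be the $L_1(I)$ distance between $f$ and its averages, in coordinate $j$ alone, over the intervals $(iy,(i+1)y]\cap[0,1]$. For $y=h_j$, this averaging is a contraction that fixes the histogram on $I$. So $\rho(h,f)\ge m_j(h_j)/2$.

The function $m_j$ is continuous on $(0,1]$. It is positive, because $f$ is continuous and depends on $x_j$. Moreover, $m_j(y)/y\to\|\partial_jf\|/4>0$ as $y\to0$, with derivatives taken inside $I$. For smooth $f$ this follows from Taylor's formula. It extends by approximation, since adding $u$ to $f$ changes $m_j(y)$ by at most $y\|\partial_ju\|$. Thus $\rho(h,f)\ge c(f)\max_jh_j$. With $F=\sup f$, Lemma 1 supplies the other term of $w$ when $Fv\le1/2$. Otherwise $\max_jh_j\ge1/(2F)$. This proves (14).

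Next, let $\tilde f=f+u$ be another Lipschitz density on $I$, with $W(u)=\|u\|+\sum_j\|\partial_ju\|\le1$. We claim that
$$|\rho(h,\tilde f)-\rho(h,f)|\le c_d\sqrt{W(u)}\;w(h). \tag{15}$$
Extended by zero, $u$ has total variation at most $3W(u)$ in each coordinate direction. Hence the two biases differ by $\|u-\Pi_{(h,0)}u\|\le3W(u)\sum_jh_j$. Couple the two samples maximally, point by point. The indicators of a cell $A$ then differ with probability at most $\int_A|u|$. So the expected distance between the two centered histograms is at most $2\|u\|$, and also at most
$$\sum_A\Big(\frac1n\int_A|u|\Big)^{1/2}\le\Big(\frac{2^d\|u\|}{nv}\Big)^{1/2}.$$
This proves (15).

Now let $\tilde f$ be the kernel estimate on $I$ with reflection at the faces and bandwidth $1/\log n$. We use a smooth, compactly supported product kernel whose factors are even densities. The reflected extension of $f$ is Lipschitz, so $W(\mathbf E\tilde f-f)\to0$. The estimate and its first derivatives are averages of independent terms of size $O(\log^{d+1}n)$. A variance bound and the bounded difference inequality give $W(\tilde f-\mathbf E\tilde f)\le n^{-1/4}$ with probability $1-o(1/n)$. On that event, (14) and (15) give
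$$\rho(h,\tilde f)=(1+o(1))\rho(h,f),$$
uniformly in $h$.

Select $H\in[n^{-2},1]^d$ to minimize $\rho(h,\tilde f)$ to within $1/n$. For large $n$, the excluded widths do not affect $R_n(f)$. So on the same event, $\rho(H,f)\le(1+o(1))R_n(f)+2/n$. Lemma 2 now yields
$$\mathbf E\|f_{n,(H,0)}-f\|\le(1+o(1))R_n(f)+(c_d+o(1))\sqrt{\log n/n}.$$

Finally, $f$ is free of $x_j$ exactly when its distribution function $\Phi$ satisfies $\Phi(x)=x_j\Phi(x^{(j)})$ on $I$, where $x^{(j)}$ is $x$ with $x_j$ replaced by 1. Discard coordinate $j$ if the empirical distribution function satisfies this identity to within $n^{-1/4}$ everywhere. By the inequality of Vapnik and Chervonenkis (1971), all these decisions are correct with probability $1-o(1/n)$. Give the discarded coordinates width 1, and apply the above selector to the others. This loses nothing, since integrating out coordinates maps histograms to histograms and does not increase $L_1$ errors. □

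## §7. Densities with a large range

Let $d=1$, and let $f\le1$ be a density on $[0,\Lambda]$. By (3) and Theorem 2 of Devroye and Lugosi (2004), there is a selector satisfying (1) with a bounded $C_n$ and $D_n=O(\sqrt{\log(n\Lambda)/n})$. Statistically, then, only the logarithm of the range matters. We show that no efficient selector has this property.

A selector is *efficient* if, given $\Lambda$ and access to the binary digits of the data, it returns $k$ and a rational grid in time polynomial in $n$ and $\log\Lambda$. The proof again uses the arithmetic of the cuts. It is related in spirit to the hardness of simultaneous Diophantine approximation (Lagarias, 1985).

THEOREM 5. *Unless* NP = RP, *there is no constant $C\ge1$ for which an efficient selector satisfies*
$$\mathbf E\|g_n-f\|\le C\,R_n(f)+C(\log\Lambda)^Cn^{-1/C}$$
*for all $n$, all $\Lambda\ge3$, and all densities $f\le1$ on $[0,\Lambda]$.*

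PROOF. Suppose that such a selector exists. Fix a prime $p\ge(330C)^2$ and an integer $1/\epsilon\ge10^4Cp^2$. Consider systems of $N$ equations
$$\sum_i\alpha_iz_i\equiv b\pmod p$$
in $z_1,\ldots,z_m$, where $\alpha_i,b\in\{0,\ldots,p-1\}$ and each equation has three nonzero coefficients. By Håstad (2001), it is NP-hard to distinguish systems in which a fraction $1-\epsilon$ of the equations can be satisfied from those in which at most half can. Given a system of the first kind, we will find an assignment satisfying more than half, in polynomial time and with probability at least $2/3$.

Put $B=p/\epsilon$ and $\Omega=pB^{m+1}$. To the $l$-th equation attach five intervals of length $p$. Their left endpoints are $l\Omega$ plus the offsets
$$0,\qquad pB^i\ \ (\alpha_i\ne0),\qquad\sum_i\alpha_iB^i-b .$$
By uniqueness of expansions in base $B$, all $5N$ intervals are at least $B-2p$ apart. Let $f$ be uniform on their union, let $\Lambda=(N+1)\Omega$, and let $n=N/\epsilon^2$. Repeat all equations the same polynomial number of times, so that $(\log\Lambda)^Cn^{-1/C}$ and the bound in Lemma 2 are both at most $\epsilon$.

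Let $z\in\{0,\ldots,p-1\}^m$ satisfy a fraction $1-\epsilon$ of the equations, and define $h$ by
$$\frac1h=\frac1p\Big(1+\sum_{i=1}^mz_iB^{-i}\Big).$$
Then $\Omega/h$ is an integer. Modulo one, $1/h$ and $B^i/h$ are within $1/B$ of $1/p$ and $z_i/p$, respectively. So all ten endpoints attached to a satisfied equation are within $5\epsilon p$ of multiples of $h$. The uniform density on each of its intervals therefore has bias at most $20\epsilon$, and $f$ has bias at most $22\epsilon$. At most $15N$ cells have positive probability, so Lemma 1 gives $R_n(f)\le26\epsilon$.

Run the selector on a simulated sample from $f$, and let $H$ be the selected width. By Markov's inequality, its error is at most $108C\epsilon$ with probability at least $3/4$. By Lemma 1, every grid of width less than 2 has $\rho_k\ge\epsilon\sqrt p/3\ge110C\epsilon$. So by Lemma 2 and (3), with probability at least $2/3$,
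$$H\ge2\qquad\text{and}\qquad\|g_n-f\|\le108C\epsilon .$$

Assume this, and let $\lambda=1/(6p)$. Call an equation *clean* if its ten endpoints are all within $\lambda$ of cuts of the selected grid. Otherwise, $g_n$ is constant within distance $\lambda$ of a jump of $f$ of height $1/(5Np)$, which contributes at least $1/(30Np^2)$ to the error. So the fraction of equations that are not clean is at most $3240Cp^2\epsilon<1/2$.

Let $u$ and $w_i$ be the integers nearest to $p/H$ and $pB^i/H$. For a clean equation, the difference of any two endpoints, divided by $H$, is within $\lambda$ of an integer. This applies to
$$\frac pH,\qquad\frac{pB^i}H\ \ (\alpha_i\neq0),\qquad\frac{\sum_i\alpha_iB^i-b}H .$$
Multiplying the last number by $p$, we see that the integer $\sum_i\alpha_iw_i-bu$ is within $5p\lambda<1$ of a multiple of $p$. It is therefore a multiple of $p$.

The two ends of an interval of a clean equation are near different cuts, so $u\ge1$. Also $u<p$, since $H\ge2$. Thus $u$ is invertible modulo $p$, and the assignment $u^{-1}w_i$ satisfies every clean equation. It is computed from $H$ in polynomial time. □

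## §8. References

A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal, "How fast can you find a good hypothesis?" arXiv:2509.03734, 2025.

A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

L. Birgé and Y. Rozenholc, "How many bins should be put in a regular histogram," *ESAIM: Probability and Statistics*, vol. 10, pp. 24–45, 2006.

O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in: *Conference on Learning Theory*, 2019. Revised version: arXiv:1902.05876.

S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun, "Near-optimal density estimation in near-linear time using variable-width histograms," in: *Advances in Neural Information Processing Systems*, vol. 27, 2014.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

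L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

J. J. Faraway and M. Jhun, "Bootstrap choice of bandwidth for density estimation," *Journal of the American Statistical Association*, vol. 85, pp. 1119–1122, 1990.

P. Hall and M. P. Wand, "Minimizing $L_1$ distance in nonparametric density estimation," *Journal of Multivariate Analysis*, vol. 26, pp. 59–88, 1988.

J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, pp. 798–859, 2001.

S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

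J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM Journal on Computing*, vol. 14, pp. 196–209, 1985.

O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, pp. 221–253, 1999.

S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in: *Conference on Learning Theory*, 2008.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

C. J. Stone, "An asymptotically optimal histogram selection rule," in: *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II*, pp. 513–520, Wadsworth, Belmont, CA, 1985.

V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, pp. 264–280, 1971.

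Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
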